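# How fast does rational learning reach a mixed equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under absolute continuity, the forecasts of rational players become accurate at the rate $1/\sqrt t$, with density one. We ask whether their play approaches equilibrium equally fast. We consider two-player discounted repeated games with observed actions, and play that converges to a regular, completely mixed equilibrium of the stage game. Under a bound on the discount factors, which is automatic when the players' maximin strategies are completely mixed, we find the exact worst-case rate. Its exponent is determined by the discount factors and, in the maximin case, by a Rényi divergence between maximin and equilibrium strategies. For every discount factor, each exponent in $(0,1/2]$ occurs in a $2\times2$ game whose repetition has only one Nash equilibrium play. Slow convergence survives perturbations of the payoffs, and can occur even when forecasts over every fixed horizon are eventually exact.

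**Key words:** Rational learning, speed of convergence, mixed equilibrium, maximin strategy

## 1. Introduction

When the true distribution of play is absolutely continuous with respect to their beliefs, rational players eventually forecast well, and eventually play almost as in a Nash equilibrium (Blackwell and Dubins (1962), Kalai and Lehrer (1993)). Sandroni and Smorodinsky (1999) determined the speed of the first of these processes. Over any fixed horizon, forecast errors vanish at the rate $t^{-0.5}$ with density one, and this exponent cannot be improved.

Our subject is the speed of the second process. In their section 7, Sandroni and Smorodinsky conclude that equilibrium is also approached at the rate $t^{-0.5}$. This is immediate if distance from equilibrium means the size of the forecast errors. We ask whether it remains true for the distance between actual play and equilibrium play. The two may differ, because a forward-looking player responds today to what he expects after remote and unlikely histories.

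Earlier work leaves this question open. Jordan (1992) proved exponential convergence for a class of myopic Bayesian processes. Sandroni (1998) weakened the assumptions needed for convergence. Levy (2015) showed that play can remain singular with respect to every exact equilibrium play. His result concerns the entire infinite future, whereas we measure distance over fixed horizons, where convergence does hold.

We consider two players and a regular, completely mixed equilibrium $x^*$ of the stage game. Player $i$ then has a unique combination $m_i$ of his actions that makes his own payoff independent of his opponent's action. If its weights are nonnegative, it is a maximin strategy. We assume that $\delta_i\sum_a|m_i(a)|<1$, where $\delta_i$ is his discount factor. In the maximin case this is no restriction. We prove the following.

1. Play that converges to $x^*$ does so at the rate $t^{-\gamma^*}$, with density one. Here $\gamma^*$ is the largest $\gamma\le 1/2$ such that, for both players,
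$$\delta_i\Big(\sum_a x_i^*(a)\,\big|m_i(a)/x_i^*(a)\big|^{1/(1-\gamma)}\Big)^{1-\gamma}\le1 .$$
2. No larger exponent holds for all beliefs and best responses. If $\gamma^*<\gamma\le1/2$, play may stay at a distance of order at least $t^{-\gamma}$ in every period, although forecasts over every fixed horizon are eventually exact.
3. For every discount factor, each exponent in $(0,1/2]$ occurs in a version of matching pennies whose repetition has only one Nash equilibrium play. For every $\gamma>0$, the rate $t^{-\gamma}$ fails in an open set of such games.

Thus the rate $t^{-0.5}$ passes from forecasts to play in zero-sum games, and when the players are sufficiently impatient, but no positive exponent serves for all games. We do not treat more than two players, or equilibria with unused actions.

The recursive use of promised payoffs comes from Abreu, Pearce and Stacchetti (1990), and their use to keep a player indifferent is familiar from Ely and Välimäki (2002). The contrast between maximin and equilibrium strategies was stressed by Aumann and Maschler (1972). The equation for $\gamma^*$ has the form of the moment condition in Kesten's (1973) theory of random linear recursions, although we do not use that theory.

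Section 2 gives an example, and sections 3 and 4 contain the definitions. Section 5 records the property of best responses that drives the argument. Section 6 states the main results, and section 7 applies them to matching pennies. The longer proofs are in the Appendix.

## 2. Motivating example

Players 1 and 2 choose heads with probabilities $x$ and $y$. Their payoffs are
$$u_1=(x-c)(c-y),\qquad u_2=(x-\varepsilon)(y-c),\tag{1}$$
where $c,\varepsilon\in(0,1)$. The stage equilibrium is $x=\varepsilon$, $y=c$, and it pays zero to both. Player 1 guarantees zero by choosing $x=c$. So, unless $\varepsilon=c$, his maximin and equilibrium strategies differ.

Let $c$ and the discount factor both be $1/2$. Suppose that player 1 mixes and expects a total payoff $v$. Averaging his two indifference conditions with his maximin weights gives $v=\frac14v_H+\frac14v_T$, where $v_H$ and $v_T$ are his expected continuation payoffs after heads and tails. A promise of $v$ can therefore be kept by promising $4v$ after heads and nothing after tails. To keep player 1 indifferent, $y$ must then differ from $c$ by an amount proportional to $v$.

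The following calculation is only heuristic. A promise of size $4^{-n}$ can be rolled over until player 1 has played heads about $n$ times in a row. Only then must somebody make a forecasting mistake. Player 1 actually plays heads with probability $\varepsilon$, so the mistake has probability about $\varepsilon^n$. Absolute continuity tolerates mistakes with summable probabilities, so we can afford $\varepsilon^n\approx1/t$. The distortion in period $t$ is then about $t^{-\log4/\log(1/\varepsilon)}$, which is far larger than $t^{-0.5}$ when $\varepsilon$ is small.

Incentives weight future histories by the maximin strategy, while absolute continuity weights them by the equilibrium strategy. Our results measure the effect of this discrepancy exactly.

## 3. The basic set-up

There are two players, and $j$ denotes the opponent of $i$. Player $i$ has a finite set $\Sigma_i$ of at least two actions. His stage payoff is $u_i(a,b)$, with his own action written first, and we extend it bilinearly to all real vectors. Actions are observed. Player $i$ maximizes the expectation of $\sum_{t\ge0}\delta_i^tu_i$, where $0<\delta_i<1$.

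Let $h_t$ be the history before period $t$. Player $i$ uses a behavior strategy $f_i$ and believes that his opponent uses $f_j^i$. The true measure $\mu$ on play paths is generated by $(f_1,f_2)$. The belief $\mu^i$ is generated by $(f_i,f_j^i)$. The continuation plays after a history $h$ are $\mu_h$ and $\mu_h^i$. Probabilities refer to $\mu$, and $E_t$ is expectation conditional on $h_t$.

**Definition 1.** *The strategies and beliefs form a rational learning process if, for each $i$, $f_i$ is a best response to $f_j^i$ and $\mu$ is absolutely continuous with respect to $\mu^i$.*

Fix a completely mixed stage equilibrium $x^*=(x_1^*,x_2^*)$, and subtract constants so that it pays zero to both players. Let $T_j$ be the space of vectors in $\mathbb R^{\Sigma_j}$ whose entries sum to zero. Define $A_i:T_j\to\mathbb R^{\Sigma_i}$ by $(A_i\xi)(a)=u_i(a,\xi)$.

We assume throughout that $x^*$ is *regular*: $|\Sigma_1|=|\Sigma_2|$ and, for each $i$, $A_i\xi$ is a constant vector only if $\xi=0$. For generic payoffs, every completely mixed equilibrium is regular.

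By regularity, $A_i$ is injective and its image is a hyperplane that does not contain $\mathbf 1=(1,\dots,1)$. Let $m_i$ be the normal to this hyperplane whose entries sum to one. Then
$$u_i(a,x_j^*)=0\quad\text{and}\quad u_i(m_i,b)=0\qquad\text{for all }a,b.$$
If $m_i\ge0$, these equalities show that $m_i$ is a maximin strategy. Conversely, a completely mixed maximin strategy must equal $m_i$. Indeed, an opponent's minmax strategy must then make all of $i$'s actions equally good, so it is $x_j^*$, and its full support forces the maximin strategy to equalize $i$'s payoff.

For $0\le\gamma<1$, let
$$R_i(\gamma)=\Big(\sum_a x_i^*(a)\,\big|m_i(a)/x_i^*(a)\big|^{1/(1-\gamma)}\Big)^{1-\gamma}.$$
This is an $L^q$ norm with $q=1/(1-\gamma)$. Hence $R_i$ is continuous, and it is either constant or strictly increasing. Also $R_i(0)=\sum_a|m_i(a)|$.

**Assumption A.** *$\delta_iR_i(0)<1$ for $i=1,2$.*

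Under assumption A, the number
$$\gamma^*=\max\{\gamma\in[0,1/2]:\ \delta_iR_i(\gamma)\le1\text{ for }i=1,2\}$$
is well defined and strictly positive.

## 4. Notions of convergence

For two measures on play paths, $d_l$ is the largest difference between the probabilities that they assign to an event in the first $l$ periods. For vectors, $\|\cdot\|$ is half the $\ell^1$ norm. Let $\nu^*$ be the play in which $x^*$ is used in every period. Let $C$ be the event that $(f_1(h_t),f_2(h_t))\to x^*$. On $C$, we say that *play converges to $x^*$*.

A sequence $X_t$ goes to zero *with density one* if $\#\{s\le t:|X_s|>\eta\}/t\to0$ for every $\eta>0$.

**Definition 2.** *The rate $t^{-\gamma}$ is guaranteed if, in every rational learning process and for every $l$, almost surely on $C$, the sequence $t^\gamma d_l(\mu_{h_t},\nu^*)$ goes to zero with density one.*

This is the criterion of Sandroni and Smorodinsky (1999), with equilibrium play in place of the belief. The restriction to $C$ is needed because the repeated game may have other equilibria. In the games of section 7, $C$ always has probability one.

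We use the following form of the theorem of Kabanov, Liptser and Shiryaev (1977); see also Shiryaev (1996, chapter VII, section 6). Suppose that every finite history with positive probability under $\mu$ has positive probability under $\mu^i$. Then $\mu$ is absolutely continuous with respect to $\mu^i$ if and only if the squared Hellinger distances between the one-period forecasts have a finite sum, $\mu$-almost surely. In particular, in a rational learning process,
$$\sum_t\|f_j(h_t)-f_j^i(h_t)\|^2<\infty\qquad\text{a.s.}\tag{2}$$

## 5. A characterization of best responses

Fix player $i$ and a strategy $g$ of his opponent. Let $v(h)$ be the highest continuation payoff that $i$ can obtain against $g$ after $h$. For any function $X$ on histories, write $X^+(h)=\max_{a,b}|X(h,a,b)|$.

**Proposition 1.** *The function $v$ is the only bounded solution of*
$$v(h)=\max_a\Big\{u_i(a,g(h))+\delta_i\sum_b g(h)(b)\,v(h,a,b)\Big\}.\tag{3}$$
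*A strategy $f_i$ is a best response to $g$ if and only if it uses only maximizers at every history that has positive probability under $(f_i,g)$. If a best response is completely mixed at such a history $h$, then*
$$v(h)=\delta_i\sum_{a,b}m_i(a)\,g(h)(b)\,v(h,a,b),\tag{4}$$
$$\|g(h)-x_j^*\|\le K\big(|v(h)|+v^+(h)\big),\tag{5}$$
*where $K$ depends only on the stage game.*

*Proof:* The first two assertions are standard in discounted dynamic programming. Under complete mixing, every $a$ attains the maximum in (3). Multiplying these equalities by $m_i(a)$ and summing gives (4). They also bound each entry of $A_i(g(h)-x_j^*)$ in absolute value by $|v(h)|+v^+(h)$. Since $A_i$ is injective, (5) follows. *q.e.d.*

## 6. Main results

**Proposition 2.** *Under assumption A, the rate $t^{-\gamma^*}$ is guaranteed.*

*Proof:* In the Appendix.

The critical exponent is itself attained, with no logarithmic loss.

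**Proposition 3.** *Let $0<\gamma<1$, and suppose that $\delta_iR_i(\gamma)>1$ for some player $i$. Then there are a rational learning process and a constant $k_0>0$ with the following properties.*

1. *Play converges to $x^*$ almost surely.*
2. *For every $l$, almost surely, $d_l(\mu_{h_t},\mu^1_{h_t})=d_l(\mu_{h_t},\mu^2_{h_t})=0$ for all large $t$.*
3. *$d_1(\mu_{h_t},\nu^*)\ge k_0(t+1)^{-\gamma}$ in every period.*

*Proof:* In the Appendix.

By part 2, the beliefs weakly merge with the truth at every rate. So the failure in part 3 cannot be repaired by assuming faster weak merging. Proposition 3 does not use assumption A. In particular, if $\delta_iR_i(0)>1$, then no positive exponent is guaranteed.

Two examples, adapted from examples 2 and 1 of Sandroni and Smorodinsky (1999), show that the remaining qualifications in proposition 2 are needed. In both, each player believes that his opponent always plays according to $x^*$, so that every strategy is a best response. Player 2 does play $x_2^*$, and $\xi\in T_1$ is a small nonzero vector.

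*Example 1.* No exponent $\gamma>1/2$ is guaranteed.

Let player 1 play $x_1^*+(t+1)^{-\gamma}\xi$ in period $t$. The squared Hellinger distances are summable, so absolute continuity holds. Play converges to $x^*$, but $t^\gamma d_1(\mu_{h_t},\nu^*)\to\|\xi\|>0$.

*Example 2.* Without the qualification "with density one", no positive exponent is guaranteed.

Let player 1 play $x_1^*+\xi/n$ in period $2^n$, for $n\ge1$, and $x_1^*$ otherwise. Absolute continuity holds and play converges to $x^*$. Along the periods $t=2^n$, the distance is of order $1/\log t$.

Propositions 2 and 3, together with example 1, answer our question.

**Corollary 1.** *Under assumption A, the rate $t^{-\gamma}$, $\gamma>0$, is guaranteed if and only if $\gamma\le\gamma^*$. In particular, the rate $t^{-0.5}$ is guaranteed if and only if*
$$\sum_a\frac{(m_i(a)-x_i^*(a))^2}{x_i^*(a)}\le\frac1{\delta_i^2}-1,\qquad i=1,2.$$

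**Corollary 2.** *The rate $t^{-0.5}$ is guaranteed for all discount factors if and only if $m_i=x_i^*$ for both players. This is the case in zero-sum games.*

*Proof:* If $m_i=x_i^*$, then $R_i\equiv1$, and proposition 2 applies. Otherwise $R_i(1/2)>1$, and proposition 3 applies when $\delta_i$ is close to one. In a zero-sum game, $x_i^*$ equalizes $u_j=-u_i$, so it equals $m_i$. *q.e.d.*

When $m_i\ge0$, the condition $\delta_iR_i(\gamma)\le1$ can be written as
$$\gamma\,D_{1/(1-\gamma)}(m_i\,\|\,x_i^*)\le\log(1/\delta_i),$$
where $D_q$ is the Rényi divergence of order $q$. Suppose that both $m_i$ are nonnegative, that at least one differs from $x_i^*$, and that a common discount factor $\delta$ tends to one. Then $\gamma^*$ is asymptotic to $(1-\delta)/\max_iD_1(m_i\|x_i^*)$, where $D_1$ is relative entropy.

## 7. An application to matching pennies

Play that is far from $\nu^*$ could, in general, be close to some other equilibrium of the repeated game. We now show that this does not explain slow convergence. Consider the game (1) with a common discount factor $\delta$. Its equilibrium is regular, and both $m_1$ and $m_2$ put weight $c$ on heads. Hence assumption A holds and $R_2\equiv1$.

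**Proposition 4.** *Let $\delta(1+c)<1$ and $\varepsilon\le1/2$. In the game (1), and in every $2\times2$ game with sufficiently close payoffs, repetition of the mixed stage equilibrium is the only Nash equilibrium play of the repeated game. Moreover, in every rational learning process, play converges to it almost surely.*

*Proof:* In the Appendix.

In these games, corollary 1 gives the exact worst-case speed of convergence to the set of all Nash equilibrium plays.

**Corollary 3.** *Fix $\delta\in(0,1)$ and $\gamma\in(0,1/2]$.*

1. *Some $2\times2$ game has a unique Nash equilibrium play when repeated, and has $\gamma^*=\gamma$.*
2. *There is a nonempty open set of $2\times2$ games, each with a unique Nash equilibrium play when repeated, in which the conclusions of proposition 3 hold.*

*Proof:* Fix $c\le1/2$ with $\delta(1+c)<1$. The number $R_1(\gamma)$ is continuous in $\varepsilon$, equals one at $\varepsilon=c$, and is at least $c\varepsilon^{-\gamma}$. For part 1, choose $\varepsilon<c$ with $\delta R_1(\gamma)=1$. Since $R_1(0)=1$, the function $R_1$ is strictly increasing, and $\gamma^*=\gamma$. For part 2, choose $\varepsilon<c$ with $\delta R_1(\gamma)>1$. This inequality persists for nearby payoffs, so propositions 3 and 4 apply. *q.e.d.*

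In the example of section 2, where $c=\delta=1/2$, take $\varepsilon\le1/2$. The rate $t^{-0.5}$ is guaranteed exactly when $\varepsilon(1-\varepsilon)\ge1/16$. For smaller $\varepsilon$, we have $\gamma^*=1-1/q$, where $q\in(1,2)$ solves
$$\varepsilon^{1-q}+(1-\varepsilon)^{1-q}=4^q.$$
This gives $\gamma^*\approx0.28$ for $\varepsilon=0.01$, and $\gamma^*\approx0.18$ for $\varepsilon=0.001$.

## 8. Appendix

The first lemma is a special case of the theorem of Robbins and Siegmund (1971).

**Lemma A.1.** *Let $Y_t,P_t,Q_t$ be adapted, with $Y$ uniformly bounded, $P,Q\ge0$, and $E_tY_{t+1}\ge Y_t+P_t-Q_t$. Then $\sum P_t<\infty$ almost surely on the event $\{\sum Q_t<\infty\}$.*

*Proof:* Let $\tau$ be the first $t$ at which $\sum_{s\le t}Q_s>n$. Summing the hypothesis up to $\tau$ gives $E\sum_{t<\tau}P_t\le2\sup|Y|+n$. On the event $\{\sum Q_t\le n\}$ we have $\tau=\infty$. Take the union over $n$. *q.e.d.*

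For the next lemma and the proof of proposition 2, fix a rational learning process. Put
$$p=1/\gamma^*\ge2,\qquad \pi=\tfrac12\min_{a,b}x_1^*(a)x_2^*(b).$$
For a function $X$ on histories, write $X_t=X(h_t)$. Call $X$ *small* if, almost surely on $C$,
$$\sum_{t\ge1}t^{-1}\,1\{t|X_t|^p>\eta\}<\infty\qquad\text{for every }\eta>0.$$
Sums and constant multiples of small functions are small. So is a function that, almost surely on $C$, is eventually bounded in absolute value by a small function.

**Lemma A.2.**

1. *If $\sum|X_t|^p<\infty$ almost surely on $C$, then $X$ is small.*
2. *If $X$ is small, then $X^+$ is small.*
3. *If $X$ is small, then almost surely on $C$, $t^{\gamma^*}X_t$ goes to zero with density one.*

*Proof:* Let $W_t=t^{-1}1\{t|X_t|^p>\eta\}$. Part 1 follows from $W_t\le|X_t|^p/\eta$. Part 3 follows from Kronecker's lemma.

For part 2, apply lemma A.1 with $Y_t=Q_t=W_t$ and $P_t=E_tW_{t+1}$. It gives $\sum E_tW_{t+1}<\infty$ almost surely on $C$. On $C$, every action pair eventually has conditional probability at least $\pi$. From then on,
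$$E_tW_{t+1}\ge\frac{\pi}{t+1}\,1\{t(X_t^+)^p>\eta\}.$$
Hence $X^+$ is small. *q.e.d.*

**Proof of Proposition 2:** Fix player $i$, and write $\delta,m,R$ for $\delta_i,m_i,R_i$. Let $v$ be his value function against $f_j^i$, and let $B$ bound $|v|$. Put
$$x_t=f_i(h_t),\qquad y_t=f_j(h_t),\qquad\hat y_t=f_j^i(h_t),$$
$$\kappa_t=\|x_t-x_i^*\|+\|y_t-x_j^*\|+\|\hat y_t-x_j^*\|.$$
By (2), $\kappa_t\to0$ almost surely on $C$. By absolute continuity, $h_t$ almost surely has positive probability under $\mu^i$. So proposition 1 applies at $h_t$ whenever $x_t$ is completely mixed.

*Step 1: Inequalities near the equilibrium.* When $\kappa_t$ is close to zero, define
$$L_t(a,b)=\frac{|m(a)|\,\hat y_t(b)}{x_t(a)\,y_t(b)}.$$
Let $r>1$ and $r'=r/(r-1)$. Equation (4) and Hölder's inequality give
$$|v_t|\le\delta E_t\big[L_t|v_{t+1}|\big]\le\delta\,(E_tL_t^{r'})^{1/r'}\,(E_t|v_{t+1}|^r)^{1/r}.$$
The factor $(E_tL_t^{r'})^{1/r'}$ is a smooth function of $(x_t,y_t,\hat y_t)$ near $\kappa_t=0$, where it equals $R(1/r)$.

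We have $\delta R(1/p)\le1$. Since $\delta R(0)<1$ and $R$ is constant or strictly increasing, we also have $\delta R(1/(p+1))<1$. Hence there are constants $\bar\kappa>0$, $\theta<1$ and $K_1$ such that, whenever $\kappa_t\le\bar\kappa$, every action pair has conditional probability at least $\pi$ and
$$|v_t|^{p+1}\le\theta\,E_t|v_{t+1}|^{p+1},\tag{6}$$
$$E_t|v_{t+1}|^p\ge(1-K_1\kappa_t)\,|v_t|^p.\tag{7}$$
Call such periods *calm*, and let $N_t$ indicate that period $t$ is not calm. Then $\sum N_t<\infty$ almost surely on $C$.

In a calm period, (4) also gives $v_t^+\ge|v_t|/(\delta R(0))$. Define $\beta>0$ by $1+\beta=(\delta R(0))^{-p}$. Then, in calm periods,
$$|v_{t+1}|^p\ge(1+\beta)|v_t|^p\quad\text{with conditional probability at least }\pi.\tag{8}$$

*Step 2: Summability above the critical power.* By (6), lemma A.1 applies with
$$Y_t=|v_t|^{p+1},\qquad P_t=(1-\theta)E_tY_{t+1},\qquad Q_t=B^{p+1}N_t.$$
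So $\sum E_tY_{t+1}<\infty$ almost surely on $C$. In calm periods, both $|v_t|^{p+1}$ and $\pi(v_t^+)^{p+1}$ are at most $E_tY_{t+1}$. By (5), the series $\sum\|\hat y_t-x_j^*\|^{p+1}$ converges almost surely on $C$. By (2), so does $\sum\|y_t-x_j^*\|^{p+1}$. The same argument for the other player controls $\|x_t-x_i^*\|$. Therefore, almost surely on $C$,
$$\sum_t\kappa_t|v_t|^p\le\sum_t\big(\kappa_t^{p+1}+|v_t|^{p+1}\big)<\infty.\tag{9}$$

*Step 3: The function $v$ is small.* For $w\ge0$ and $e>0$, let
$$F_e(w)=w-e\log(1+w/e).$$
Then $0\le F_e(w)\le w$, and $F_e(w)$ is nonincreasing in $e$. Let $\psi(z)=z-\log(1+z)$, which is nonnegative for $z>-1$ and increasing for $z\ge0$. Direct substitution gives
$$F_e(w')-F_e(w)=\frac{w}{w+e}(w'-w)+e\,\psi\Big(\frac{w'-w}{w+e}\Big).\tag{10}$$

Fix $\eta>0$. For $t\ge1$, put $w_t=|v_t|^p$ and $Y_t=F_{\eta/t}(w_t)$. Note that $Y_{t+1}\ge F_{\eta/t}(w_{t+1})$.

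In a calm period, apply (10) with $e=\eta/t$, $w=w_t$ and $w'=w_{t+1}$. By (7), the first term on the right has conditional expectation at least $-K_1\kappa_tw_t$. The second term is nonnegative. If $w_t>\eta/t$, then by (8) it is at least $(\eta/t)\psi(\beta/2)$ with conditional probability at least $\pi$. In a period that is not calm, we simply use $Y_{t+1}\ge Y_t-B^p$. Thus, in all periods,
$$E_tY_{t+1}\ge Y_t+(1-N_t)\frac{\pi\eta\,\psi(\beta/2)}{t}\,1\{tw_t>\eta\}-K_1\kappa_tw_t-B^pN_t.$$
By (9), the last two terms are summable almost surely on $C$. Applying lemma A.1 for each rational $\eta>0$ shows that $v$ is small.

*Step 4: From values to play.* By (5) and part 2 of lemma A.2, $\|\hat y-x_j^*\|$ is small. By (2), the inequality $p\ge2$ and part 1 of that lemma, $\|y-\hat y\|$ is small. Hence $\|y-x_j^*\|$ is small. This holds for both players, so $G(h)=d_1(\mu_h,\nu^*)$ is small.

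Coupling the two plays one period at a time gives
$$d_l(\mu_h,\nu^*)\le G(h)+G^+(h)+(G^+)^+(h)+\cdots,$$
with $l$ terms on the right. Each term is small, and part 3 of lemma A.2 completes the proof. *q.e.d.*

**Proof of Proposition 3:** We may take $i=1$. Write $\delta,m,R,A,x$ for $\delta_1,m_1,R_1,A_1,x_1^*$.

*Step 1: Multipliers.* By continuity, choose $r>1/\gamma$ with $\delta R(1/r)>1$. Let $r'=r/(r-1)$ and
$$\lambda(a)=\frac{\operatorname{sgn}(m(a))\,|m(a)/x(a)|^{r'-1}}{\delta R(1/r)^{r'}}.$$
Then
$$\delta\sum_am(a)\lambda(a)=1,\qquad\theta:=\Big(\sum_ax(a)|\lambda(a)|^r\Big)^{1/r}=\frac1{\delta R(1/r)}<1.\tag{11}$$
The vector $\mathbf 1-\delta\lambda$ is orthogonal to $m$. It is nonzero, since otherwise $\theta=1/\delta>1$. So it equals $A\xi$ for some nonzero $\xi\in T_2$.

Choose a multiple $\xi^+$ of $\xi$ with $\max_a(A\xi^+)(a)=1$. If $m$ has a negative entry, then some strictly negative vector is orthogonal to $m$. In that case, also choose $\xi^-\in T_2$ with $\max_a(A\xi^-)(a)=-1$.

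*Step 2: Strategies.* Take $0<k\le\rho$, and let $e_t=k(t+1)^{-\gamma}$. We define a promise $v_t$ after every history, starting from $v_0=e_0$. It depends only on player 1's past actions.

Given $v_t$, let $\sigma_t=1$ if $|v_t|\ge e_{t+1}$. Otherwise choose $\sigma_t\in\{-1,1\}$ with $\sigma_tv_t\le0$. Put $s_t=v_t-\delta\sigma_te_{t+1}$. Then
$$\min(\delta,1-\delta)\,e_{t+1}\le|s_t|\le|v_t|+e_{t+1}.\tag{12}$$
There are two kinds of periods.

- If $|s_t|\le\rho$, the period is *ordinary*. Player 1 plays $x$, and player 2 plays $x_2^*+s_t\xi$. If player 1's realized action is $a$, then $v_{t+1}=\sigma_te_{t+1}+\lambda(a)s_t$.
- If $|s_t|>\rho$, the period is a *settlement*. Player 2 plays $x_2^*+|s_t|\xi^\pm$, where the sign is that of $s_t$. Player 1 plays a fixed pure action maximizing $A\xi^\pm$. Whatever actions are taken, $v_{t+1}=\sigma_te_{t+1}$.

If $m\ge0$, then $\lambda\ge0$. Induction then gives $v_t\ge e_t$, $\sigma_t=1$ and $s_t>0$, so $\xi^-$ is never needed.

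Let $\Lambda=\max_a|\lambda(a)|$. After every history, $|v_t|\le(1+\Lambda)\rho$ and $|s_t|\le(2+\Lambda)\rho$. We fix $\rho$ so small that all the vectors prescribed for player 2 are mixed actions.

*Step 3: Beliefs and optimality.* Player 1 knows player 2's strategy. Player 2 believes that player 1 plays $x$ after every history, so every strategy of player 2 is a best response.

In an ordinary period, each action $a$ of player 1 satisfies
$$u_1(a,x_2^*+s_t\xi)+\delta v_{t+1}=s_t(1-\delta\lambda(a))+\delta\sigma_te_{t+1}+\delta\lambda(a)s_t=v_t.$$
In a settlement, his largest stage payoff is $s_t$, the prescribed action attains it, and $s_t+\delta v_{t+1}=v_t$. So $v$ is a bounded solution of (3), and player 1 uses only maximizers. By proposition 1, his strategy is a best response.

*Step 4: There are finitely many settlements.* Write $\|\cdot\|_r$ for the norm of $L^r(\mu)$. In ordinary periods, player 1's action has conditional distribution $x$. Hence (11) and (12) give
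$$\|v_{t+1}\|_r\le e_{t+1}+\theta\|s_t\|_r\le2e_{t+1}+\theta\|v_t\|_r.$$
It follows that $\|v_t\|_r\le2\sum_{n=0}^t\theta^ne_{t-n}$. By Minkowski's inequality and $r\gamma>1$,
$$\sum_tE|v_t|^r\le\Big(\frac2{1-\theta}\Big)^r\sum_te_t^r<\infty.\tag{13}$$
So $v_t\to0$ and $s_t\to0$ almost surely. In particular, there are almost surely only finitely many settlements, and part 1 holds.

*Step 5: Absolute continuity and the remaining claims.* We have $\mu^1=\mu$. Player 2's one-period forecast is wrong only in settlements. Let $\alpha=\min_ax(a)$. A finite history with at most $n$ settlements has true probability at most $\alpha^{-n}$ times its probability under $\mu^2$. Hence the restriction of $\mu$ to paths with at most $n$ settlements is bounded by $\alpha^{-n}\mu^2$ on cylinders, and therefore on all events. The union of these sets of paths has probability one. So $\mu$ is absolutely continuous with respect to $\mu^2$.

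Whatever actions are taken, $|s_{t+1}|\le\Lambda|s_t|+2e_{t+1}$. Since $s_t\to0$ almost surely, for each $l$ there is a period from which on no continuation of the current history has a settlement within $l$ periods. This proves part 2.

Finally, $d_1(\mu_{h_t},\nu^*)\ge\|f_2(h_t)-x_2^*\|$. The right side is $|s_t|$ times the norm of one of the nonzero vectors $\xi,\xi^+,\xi^-$. Part 3 follows from (12). *q.e.d.*

*Remark.* Strengthening absolute continuity to a grain of truth does not restore the rate $t^{-\gamma}$. At the first settlement, let player 2 play $x_2^*+|v_t|\xi^\pm$, with the sign of $v_t$, and let player 1 play a stage best reply. Afterwards, let both play $x^*$ forever and set $v=0$. Equation (3) still holds, and now $\mu^2\ge\alpha\mu$. By (12), (13) and Markov's inequality, the probability of any settlement is $O((k/\rho)^r)$. So part 3 holds with probability arbitrarily close to one.

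**Proof of Proposition 4:** Start with the game (1). Let $V_i$ be the supremum of player $i$'s Nash equilibrium payoffs in the repeated game. Each player can guarantee zero. Also, the continuation of a Nash equilibrium after a history of positive probability is a Nash equilibrium. Two facts follow about the first period of any equilibrium.

- If player $i$ mixes, then by (4) his total payoff is at most $\delta V_i$.
- Player $i$ does not use an action whose stage payoff is lower than that of his other action by more than $\delta V_i$.

Player 1 receives at most $c(1-c)$ in each period. Since $\delta c<1-\delta$, we have $\delta V_1<1-c$. So $y=1$ forces $x=0$, and then $u_2<0$. If $y=0$, then $u_2\le c\varepsilon$. Together with the case in which player 2 mixes, this gives $V_2\le c\varepsilon+\delta V_2$. Therefore
$$\delta V_2<\varepsilon\le1-\varepsilon.$$

It follows that $x\in\{0,1\}$ forces $y=x$, and then $u_1<0$. Together with the case in which player 1 mixes, this gives $V_1\le\delta V_1$. So $V_1=0$.

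Now $y=c$ in every equilibrium, since otherwise player 1 could earn a positive amount at once and guarantee zero afterwards. Thus player 2 mixes, $V_2=0$, and the same reasoning gives $x=\varepsilon$. Applying this to continuations shows that $\nu^*$ is the only equilibrium play.

Next consider nearby games. Behavior strategies form a compact space in the product topology. Discounted payoffs are jointly continuous in the strategies and the stage payoffs. So limits of equilibria of converging games are equilibria of the limit game. Consequently, in every game sufficiently close to (1), every equilibrium is completely mixed in the first period, and hence after every history.

Such a game also has a regular, completely mixed stage equilibrium that satisfies assumption A. Normalize its payoffs as in section 3. For the value function $v$ of player $i$ in any equilibrium, (4) gives $\sup|v|\le\delta R_i(0)\sup|v|$. So $v=0$, and (5) shows that the stage equilibrium is played after every history.

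It remains to prove convergence. Theorem 2 of Kalai and Lehrer (1993) implies the following for any rational learning process. Almost surely, for every $\eta>0$ and all large $t$, the play $\mu_{h_t}$ is within $\eta$, in total variation, of the play of an $\eta$-equilibrium of the repeated game. By compactness, every limit of $\eta$-equilibria as $\eta\to0$ is a Nash equilibrium. Hence $x^*$ is the only limit point of $(f_1(h_t),f_2(h_t))$. *q.e.d.*

## References

[1] Abreu D, Pearce D, Stacchetti E (1990) Toward a theory of discounted repeated games with imperfect monitoring. Econometrica 58:1041–1063

[2] Aumann R, Maschler M (1972) Some thoughts on the minimax principle. Management Science 18:P54–P63

[3] Blackwell D, Dubins L (1962) Merging of opinions with increasing information. Annals of Mathematical Statistics 33:882–886

[4] Ely J, Välimäki J (2002) A robust folk theorem for the prisoner's dilemma. Journal of Economic Theory 102:84–105

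[5] Jordan J (1992) The exponential convergence of Bayesian learning in normal form games. Games and Economic Behavior 4:202–217

[6] Kabanov Yu, Liptser R, Shiryaev A (1977) On the question of absolute continuity and singularity of probability measures. Mathematics of the USSR-Sbornik 33:203–221

[7] Kalai E, Lehrer E (1993) Rational learning leads to Nash equilibrium. Econometrica 61:1019–1045

[8] Kesten H (1973) Random difference equations and renewal theory for products of random matrices. Acta Mathematica 131:207–248

[9] Levy YJ (2015) Limits to rational learning. Journal of Economic Theory 160:1–23

[10] Robbins H, Siegmund D (1971) A convergence theorem for non negative almost supermartingales and some applications. In: Rustagi J (ed) Optimizing methods in statistics. Academic Press, pp 233–257

[11] Sandroni A (1998) Necessary and sufficient conditions for convergence to Nash equilibrium: The almost absolute continuity hypothesis. Games and Economic Behavior 22:121–147

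[12] Sandroni A, Smorodinsky R (1999) The speed of rational learning. International Journal of Game Theory 28:199–210

[13] Shiryaev A (1996) Probability. Second edition, Springer-Verlag
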